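\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Denoising of S-Unimodal Maps Perturbed by Bounded Heteroscedastic Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the orbit of an S-unimodal map with a quadratic critical point can be reconstructed from observations corrupted by a bounded, centred, heteroscedastic noise of amplitude $\delta$. All noises have densities of bounded variation. Without dynamical noise, and for every $\delta>0$, consistent reconstruction is possible if and only if the map has no absolutely continuous invariant probability. We then add a bounded heteroscedastic dynamical noise of amplitude $\eps\ge0$. For mixing Collet--Eckmann maps with subexponential recurrence and an interior critical value, the least mean square error is asymptotic to $(\delta^3+\eps\delta)F(\delta^2/(\delta^2+\eps))$ as $\delta\to0$ and $\eps/\delta\to0$, where $F$ is an explicit positive continuous function. A local averaging method which ignores the map attains this order.
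\end{abstract}

\section{Introduction}
Empirical time series show the state of a system only up to an error, whose size often depends on the state itself. Two questions then arise. The first is whether the inference about the hidden state forgets the prior; this is the stability of the filter. The second is how close the inference comes to the truth once the whole record is available; this is the problem of {\it denoising}, or smoothing. Chaos helps in the second problem, since nearby states have very different futures and late observations carry precise information on early states.

Lillo, Marmi, Tanzi and Vaienti \cite{LMTV} considered a unimodal map subject to two bounded heteroscedastic noises, one in the dynamics and one in the observation, motivated by a model of bank leverage \cite{LLMSV}. They proved stability of the filter when the dynamical noise dominates the observational one, and raised the question of recovering the hidden signal. Stability is also known for expanding and hyperbolic signals \cite{BDM,OKB}, and \cite{SS} bounds the filtering error of some chaotic systems by the size of the observational noise. These results do not say how much of the noise can be removed.

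The rigorous theory of denoising starts with Lalley \cite{La}, who analysed an algorithm related to that of Schreiber \cite{Sch}. For Axiom A systems, a bounded centred noise of small enough amplitude can be removed {\em entirely}: the average error tends to zero with the length of the record. Lalley and Nobel \cite{LN} extended this to expansive systems. Both papers also prove impossibility results, for noises such as the Gaussian which are wide enough to confuse the two orbits of a homoclinic pair. Unimodal maps are not expansive, and numerical work has long pointed to tangencies as the main obstacle to noise reduction \cite{FS,GHKSS}. We know of no theorem which decides whether small bounded noise can be removed for these maps, or which gives the size of what remains.\\

We answer both questions. Write $\delta$ and $\eps$ for the amplitudes of the observational and dynamical noises, which are bounded and satisfy Assumption N below.
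\begin{enumerate}
\item For every S-unimodal map with a quadratic critical point, with $\eps=0$ and any $\delta>0$, the noise can be removed entirely if and only if there is no absolutely continuous invariant probability, or {\em acip} (Theorem \ref{thm:dich}).
\item For the mixing, slowly recurrent Collet--Eckmann maps of Assumption CE, the least mean square error per unit time is
\[
(\delta^3+\eps\delta)\Big(F\Big(\frac{\delta^2}{\delta^2+\eps}\Big)+o(1)\Big)\qquad\text{as }\delta\to0,\ \eps/\delta\to0
\]
(Theorem \ref{thm:main}). The positive continuous function $F$ is defined by a scalar estimation problem attached to the critical point.
\item For the same maps, small $\delta$ and $\eps\le\delta$, a Schreiber--Lalley average which uses only the data and $\delta$ has error of the optimal order (Proposition \ref{prop:blind}).
\end{enumerate}
For comparison, two noisy orbits of an expanding circle map which stay $\delta$-close are in fact $O(\eps)$-close, so the error is $O(\eps^2)$. The critical point replaces this by the much larger $\eps\delta$, and adds a floor $\delta^3$ which takes over at $\eps\approx\delta^2$. The reason is that an error of size $\delta$, made at distance $r$ from the critical point, is invisible in the future in two cases. If $r\lesssim\delta$, the fold can send the true and the wrong state to the same point. If $r\lesssim\eps/\delta$, it contracts their distance below the dynamical noise. So errors of size $\delta$ occur with frequency $\delta+\eps/\delta$.

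Several of our tools are borrowed. The obstruction by homoclinic pairs comes from \cite{La,LN}. That signals of zero entropy can be denoised goes back to Furstenberg \cite{Fu}; see \cite{MN} for least squares. The link between large images and acips is due to Keller \cite{Ke}. Lemmas \ref{lem:bind} and \ref{lem:exp} are versions of the binding argument of \cite{BC}, adapted to random orbits in \cite{BV,Sh}. Noisy orbits were compared with true ones in \cite{KK,HYG}.\\

{\bf Plan of the paper.} The remainder of this introduction fixes the model. Section \ref{sec:det} treats the observational noise alone. Section \ref{sec:dyn} describes the visits of the Markov chain near the critical point, and Section \ref{sec:main} derives the error law. Section \ref{sec:blind} is about local averaging, and the Appendix about the quadratic family.

\subsection{Unimodal maps}
{\bf Assumption S.} The map $T:[-1,1]\to[-1,1]$ is $C^3$, with $T(\pm1)=-1$ and $T'(-1)>1$. It has a single critical point $c$, where $a:=-T''(c)/2>0$, and negative Schwarzian derivative elsewhere.\\

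We put
\[
d(x)=|x-c|,\qquad c_j=T^jc,\qquad D_j=(T^j)'(c_1),\qquad \varphi(x)=\operatorname{sign}(x-c)\sqrt{(c_1-T(x))/a}.
\]
Then $|T'|$ is comparable to $d$, and $\varphi$ is a $C^1$ coordinate with $\varphi'(c)=1$ and $T=c_1-a\varphi^2$. Lebesgue measure is denoted by $|\cdot|$. The constants $C>0$ and $\lambda>1$ may change from line to line.

A {\em lap} of $T^n$ is a maximal open interval without critical points of $T^n$. We use two classical facts \cite[Chapters II and IV]{dMvS}. By the {\em minimum principle}, $|(T^n)'|$ has no local minimum inside a lap. By {\em Koebe's lemma}, an inverse branch of $T^n$ defined on a ball $B(x,R)$ has distortion $1+O(r/R)$ on $B(x,r)$ for $r\le R/2$.\\

From Section \ref{sec:dyn} on we add the following.

{\bf Assumption CE.} We have $c_2<c<c_1<1$, the map is topologically mixing on $[c_2,c_1]$, and
\[
\liminf_{j\to\infty}\tfrac1j\log|D_j|>0,\qquad \lim_{j\to\infty}\tfrac1j\log d(c_j)=0 .
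\]

We then fix a compact interval $I\subset(-1,1)$ with $T(I)\subset\operatorname{int}I$, large enough to carry the initial law. Under S and CE the following is known.
\begin{itemize}
\item[(F1)] (Ma\~n\'e, see \cite[Chapter III]{dMvS}.) For each $r>0$ there are $C_r$ and $\lambda_r>1$ such that $|(T^n)'(x)|\ge\lambda_r^n/C_r$ if $d(T^jx)\ge r$ for all $j<n$.
\item[(F2)] (\cite{NvS}.) $|T^{-n}A|\le C|A|^{1/2}$ for all $n$ and all Borel sets $A$. In particular $|T^nJ|\ge|J|^2/C$ for intervals $J$, and $|T^{-n}B(c,r)|\le Cr$.
\item[(F3)] (\cite{KN,Yo,Ke}.) There is a unique acip $\mu=h\,dx$, and $h$ is bounded away from zero on $[c_2,c_1]$. The transfer operator $\cL$ of $T$ satisfies $\|\cL^nf-h\|_{L^1}\le C\lambda^{-n}\|f\|_{BV}$ for probability densities $f$ on $I$.
\end{itemize}

\subsection{The two heteroscedastic noises}
For $\eps\ge0$ and $\delta>0$, the hidden chain and the observations are
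\[
X_{k+1}=T_{\eta_k}(X_k),\qquad T_\eta(x)=T(x)+\eps\sigma(x)\eta,\qquad Z_k=X_k+\delta s(X_k)\xi_k .
\]
We take $\eps>0$ only under Assumption CE, and then so small that $T_\eta(I)\subset\operatorname{int}I$ for $|\eta|\le1$.\\

{\bf Assumption N.} The functions $\sigma$ and $s$ are positive on $[-1,1]$, $\sigma$ is $C^2$ and $s$ is Lipschitz. The sequences $(\eta_k)$ and $(\xi_k)$ are i.i.d., with densities of bounded variation supported in $[-1,1]$, and $\EE\xi_k=0$. The initial state has a Lipschitz density $w$ with compact support in $(-1,1)$. These three sources of randomness are independent.\\

The density $g(\cdot,x)$ of $Z_k$ given $X_k=x$ then satisfies
\begin{equation}\label{eq:lik}
\|g(\cdot,x)-g(\cdot,x')\|_{L^1}\le C(1+\delta^{-1})|x-x'| .
\end{equation}
The least error of any denoising method, even one which knows the model, is
\[
\cR_n=\frac1n\sum_{k=0}^{n-1}\EE(X_k-\hat X_k)^2,\qquad \hat X_k=\EE(X_k\mid Z_0,\dots,Z_{n-1}).
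\]
We set $\cR^+=\limsup_n\cR_n$ and $\cR^-=\liminf_n\cR_n$. We also write $\mmse(U\mid Y)=\EE(U-\EE(U\mid Y))^2$. For $U$ in a fixed bounded interval, this is a Lipschitz function of the law of $(U,Y)$ in total variation, being an infimum of expectations of uniformly bounded functions.

\section{The observational noise alone: a dichotomy}\label{sec:det}
In this section $\eps=0$, and only Assumptions S and N are in force.

\subsection{Counting trajectories}
\begin{lemma}\label{lem:net}
Suppose that $T$ has no acip. For every $\theta\in(0,1)$ and large $n$ there is a set $\mathcal N_n\subset[-1,1]^n$ with $\log\#\mathcal N_n\le C\theta n$ such that, with probability tending to one,
\[
\min_{y\in\mathcal N_n}\frac1n\sum_{k<n}(X_k-y_k)^2\le C\theta .
\]
\end{lemma}
\begin{proof}
Let $J_k(x)$ be the lap of $T^k$ containing $x$, and $r_k(x)$ the distance from $T^kx$ to the boundary of $T^kJ_k(x)$. We claim that for each $r>0$
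\begin{equation}\label{eq:freq}
\frac1n\sum_{k<n}|\{r_k\ge r\}|\to0 .
\end{equation}
If $r_k(x)\ge r$, Koebe's lemma gives $|(T^k)'(x)|\ge r/(C|J_k(x)|)$. Summing over laps, the image under $T^k$ of Lebesgue measure on $\{r_k\ge r\}$ has density at most $C/r$. If \eqref{eq:freq} failed, some weak limit of the Ces\`aro averages of the images of Lebesgue measure would be an invariant measure with a nonzero absolutely continuous part. That part is invariant because $T$ is non-singular, a contradiction.

Let $M=\lceil1/\theta\rceil$. Choose $r$ so that an interval of length $2r$ meets at most two laps of $T^M$, and its first $M$ images have length at most $\theta$. Cut time into blocks of length $M$, and call the block starting at $k$ good if $r_k(X_0)<r$. By \eqref{eq:freq}, the proportion of bad blocks is at most $\theta$ with probability tending to one.

For each block record whether it is good, and its itinerary with respect to $c$. For a good block record also an endpoint $e$ of $T^kJ_k(X_0)$ within $r$ of $X_k$. This interval is determined by the earlier itinerary. So a good block offers two choices for $e$ and then at most two itineraries, while a bad block offers at most $2^M$. There are thus at most $8^{\lceil n/M\rceil}2^{\theta(n+M)}$ records. To each record attach the sequence equal to $e,Te,\dots,T^{M-1}e$ on good blocks and to $0$ on bad ones. These sequences form $\mathcal N_n$.
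\end{proof}

\subsection{Main result}
We recall what happens when an acip exists \cite{BL,Ke}, \cite[Chapter V]{dMvS}. The preimages of $c$ are dense, $T$ is ergodic for Lebesgue measure, and $\log|T'|$ is integrable with positive integral for the acip. By Birkhoff's theorem, Lebesgue almost every orbit therefore has a positive exponent and slow recurrence to $c$. By \cite[Section 5]{ABV} there are then $r_1,\theta_1>0$ such that almost every $x$ has {\em hyperbolic times} of lower density at least $\theta_1$. At such a time $k$, an interval around $x$ is mapped by $T^k$ diffeomorphically onto $B(T^kx,r_1)$, with distortion at most $C$, and its points satisfy
\begin{equation}\label{eq:hyp}
|T^ju-T^ju'|\le\lambda^{j-k}|T^ku-T^ku'|,\qquad 0\le j\le k .
\end{equation}

\begin{theorem}\label{thm:dich}
Let {\bf Assumptions S, N} hold, with $\eps=0$ and any $\delta>0$. If $T$ has no acip, then $\cR^+=0$. If $T$ has an acip, then $\cR^->0$.
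\end{theorem}
\begin{proof}
Suppose there is no acip. Let $\hat y$ and $y^*$ be points of $\mathcal N_n$ closest in Euclidean norm to $Z$ and to $X$ respectively. Expanding $\|Z-\hat y\|^2\le\|Z-y^*\|^2$ gives
\[
\|X-\hat y\|^2\le\|X-y^*\|^2+4\max_{y\in\mathcal N_n}|\langle Z-X,y\rangle| .
\]
Given $X$, the coordinates of $Z-X$ are independent, centred and bounded. By Hoeffding's inequality the maximum has expectation at most $C\delta n\sqrt\theta$. Hence $\cR^+\le C(\theta+\delta\sqrt\theta)$ for every $\theta$.

Suppose now there is an acip. Choose preimages $u_1,\dots,u_\ell$ of $c$, with $T^{m_i}u_i=c$, such that the balls $B(u_i,r_1/4)$ cover $[-1,1]$. For small $r$, the map $T^{m_i}$ sends a neighbourhood $O_i\subset B(u_i,r_1/4)$ of $u_i$ diffeomorphically onto $\{|\varphi|<r\}$. Fix an interval on which $w$ is bounded away from zero, and let $J$ be its middle half. Let $H_{k,i}$ be the set of $x\in J$ with hyperbolic time $k$ and $T^kx\in B(u_i,r_1/4)$.

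The corresponding pull-backs of $B(u_i,r_1/4)$ are pairwise equal or disjoint, and cover $H_{k,i}$. For large $k$, the density $w$ is bounded below on them. Let $E$ be the union of the pull-backs of $O_i$ inside them, and put $k'=k+m_i<n$. On each component of $E$ define an involution $\iota$ by
\[
\varphi(T^{k'}\iota x)=-\varphi(T^{k'}x).
\]
By bounded distortion, $C^{-1}\le|\iota'|\le C$. The orbits of $x$ and $\iota x$ coincide after time $k'$, and by \eqref{eq:hyp} their distances up to time $k'$ add up to at most $Cr$. Using \eqref{eq:lik}, fix $r$ so small that the laws of the entire record given $X_0=x$ and given $X_0=\iota x$ have a common part of mass at least $1/2$. Since $(u-t)^2+(u'-t)^2\ge(u-u')^2/2$ for all $t$, pairing $x$ with $\iota x$ yields
\[
\EE(X_{k'}-\hat X_{k'})^2\ge C^{-1}\int_E|T^{k'}x-T^{k'}\iota x|^2dx\ge C^{-1}r^3|H_{k,i}| .
\]
Sum over $i$ and $k$; each $k'$ occurs at most $\ell$ times. Fatou's lemma gives $\cR^-\ge r^3\theta_1|J|/(C\ell)>0$.
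\end{proof}

\section{The dynamical noise near the critical point}\label{sec:dyn}
From now on Assumptions S, CE and N hold. An {\em $\eps$-orbit} is a sequence $x_{k+1}=T_{\eta_k}(x_k)$ in $I$ with $|\eta_k|\le1$. True orbits are included.

\subsection{Expansion along noisy orbits}
For small $t>0$ let $q(t)$ be the least $q$ with $|D_q|\ge t^{-0.99}$. Then $q(t)=O(\log(1/t))$.

\begin{lemma}\label{lem:bind}
Let $t$ be small, $\eps\le t$, and let $(x_j)$ be an $\eps$-orbit with $|x_1-c_1|\le t$. For $0\le j\le q(t)$,
\[
|x_{j+1}-c_{j+1}|\le Ct|D_j|\le Ct^{0.01},\qquad d(c_{j+1})\ge t^{0.005}.
\]
Moreover $\prod_{i=1}^jT'(x_i)$ and $\prod_{i=1}^jT_{\eta_i}'(x_i)$ are both $D_j(1+o(1))$, uniformly as $t\to0$.
\end{lemma}
\begin{proof}
The bound on $d(c_{j+1})$ follows from subexponential recurrence. Suppose the first bound holds for $x_1,\dots,x_j$. Between $x_i$ and $c_i$, both $T'$ and $T'_{\eta_i}$ then equal $T'(c_i)(1+O(t^{0.005}))$, and a product of $q(t)$ such errors is $1+o(1)$. The mean value theorem gives $|x_{j+1}-c_{j+1}|\le2|D_j|(t+C\eps\sum_i|D_i|^{-1})$, which closes the induction.
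\end{proof}

\begin{lemma}\label{lem:exp}
For small $\eps\ge0$, every $\eps$-orbit for which $r:=\min_{j<m}d(x_j)$ is positive and at least $\sqrt\eps$ satisfies
\[
\prod_{j=0}^{m-1}|T'(x_j)|\ge C^{-1}\lambda^m\min\{1,r/d(x_m)\}.
\]
In particular the product is at least $C^{-1}\lambda^mr$.
\end{lemma}
\begin{proof}
We first find $b\in(0,1)$ such that $|(T^m)'(x_0)|\ge b$ for true orbits with $d(x_m)\le r$. By the minimum principle, $|(T^m)'(x_0)|\ge|T^mJ|/|J|$ for one of the two parts $J$ into which $x_0$ divides its lap. If $J$ ends at $\pm1$, then $T^mJ$ joins $-1$ to $I$ and we are done. Otherwise $T^iJ$ joins $c$ to $x_i$ for some $i<m$, and $|J|\le Cd(x_i)$ by (F2). It remains to show $|T^mJ|\ge d(x_i)/C$. This follows from (F2) unless $d(x_i)$ is small. In that case use Lemma \ref{lem:bind} with $t=c_1-x_{i+1}$, which is comparable to $d(x_i)^2$. If $m-i\le q(t)+1$, then $|T^mJ|\ge d(c_{m-i})-d(x_m)\ge d(x_i)$. If not, an earlier image of $J$ has length at least $t^{0.01}/2$, and (F2) gives $|T^mJ|\ge t^{0.02}/C\ge d(x_i)$.

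Now fix a small $r_0$ and cut an $\eps$-orbit into pieces. A {\em bound} piece starts at a time $k$ with $d(x_k)<r_0$ and consists of $x_k,\dots,x_{k+q}$. Here $q=q(t)$ and $t=Cd(x_k)^2\ge\max\{\eps,|x_{k+1}-c_1|\}$. The remaining, {\em free}, pieces stay outside $B(c,r_0)$. By Lemma \ref{lem:bind}, a complete bound piece contributes at least
\[
d(x_k)|D_q|/C\ge|D_q|^{1/3}\ge(4/b)\lambda^{q+1}
\]
if $\lambda$ is close to $1$ and $r_0$ is small.

By (F1) and continuity, for small $\eps$ a free piece of length $l$ contributes at least $C^{-1}\lambda_1^l$ for some $\lambda_1>1$. If it is followed by a point of $B(c,r_0)$ and $l$ is bounded, it contributes at least $b/2$, by the first paragraph and compactness. After decreasing $\lambda$, every free piece followed by a point of $B(c,r_0)$ thus contributes at least $(b/4)\lambda^l$. The factors $b/4$ and $4/b$ cancel.

Only the last piece remains. If it is free, it has just been estimated. If it is an incomplete bound piece $x_k,\dots,x_{k+j}$, then $d(x_m)\ge d(c_{j+1})/2$, and it contributes at least $d(x_k)|D_j|/C\ge r|D_{j+1}|/(Cd(x_m))$.
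\end{proof}

Put $B_\eps=B(c,\eps^{0.49})$. Outside this ball the noise can be changed without moving the final point.

\begin{lemma}\label{lem:change}
Fix $L$, let $\eps>0$ be small and $n\le L\log(1/\eps)$. Let $\eta,\eta'\in[-1,1]^n$ agree at indices smaller than $n_1$. To each orbit $x_0,\dots,x_n$ driven by $\eta$ and avoiding $B_\eps$ before time $n$, there corresponds an orbit $y$ driven by $\eta'$ with
\[
y_n=x_n,\qquad |x_k-y_k|\le C\eps^{0.51}\lambda^{-(n_1-k)_+}.
\]
(The point $y_0$ may lie slightly outside $I$.) The map $x_0\mapsto y_0$ is injective, with derivative $1+O(n\eps^{0.02})$.
\end{lemma}
\begin{proof}
We construct $y$ backwards. Within $\eps^{0.505}$ of $x_j$ we have $T'_{\eta'_j}=T'(x_j)(1+O(\eps^{0.015}))$. Once $y_{k+1},\dots,y_n$ are known, the mean value theorem and Lemma \ref{lem:exp} give
\[
\frac{|T_{\eta'_k}(x_k)-y_{k+1}|}{|T'(x_k)|}\le C\eps\sum_{j=\max(k,n_1)}^{n-1}\ \prod_{i=k}^j|T'(x_i)|^{-1}\le C\eps^{0.51}\lambda^{-(n_1-k)_+}.
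\]
So $y_{k+1}$ has a preimage $y_k$ within twice this distance of $x_k$. The two orbits have the same endpoint and itinerary, and these determine $x_0$, whence injectivity. The derivative is the product of the ratios $T'_{\eta_k}(x_k)/T'_{\eta'_k}(y_k)=1+O(\eps^{0.02})$.
\end{proof}

Changing variables, we obtain for $f\ge0$ and Borel $A$
\begin{equation}\label{eq:cv}
\int f(x_0)1\{x_0,\dots,x_{n-1}\notin B_\eps,\ x_n\in A\}\,dx_0\le(1+\eps^{0.015})\int f^*(y_0)1\{y_n\in A\}\,dy_0 ,
\end{equation}
where $f^*(y)$ is the supremum of $f$ within distance $C\eps^{0.51}\lambda^{-n_1}$ of $y$.

\subsection{Visits to the critical point}
Let $\Omega$ be the space of backward orbits $\omega=(\omega_j)_{j\ge0}$ of $c$ in $I$, so that $\omega_0=c$ and $T\omega_{j+1}=\omega_j$. For $u\in T^{-m}c$ let $[u]=\{\omega:\omega_m=u\}$. Fix neighbourhoods $O(u)$ of these finitely many points with disjoint closures.

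\begin{proposition}\label{prop:visits}
For small $\eps\ge0$ the law of $X_k$ converges in total variation to a stationary measure. The corresponding two-sided stationary chain has the following properties.
\begin{itemize}
\item[(i)] $\PP(d(X_0)\le r)\le Cr$ for $r\ge\sqrt\eps$.
\item[(ii)] For fixed $L$, small $\eps>0$ and $r\ge\sqrt\eps$,
\[
\PP\big(d(X_0)\le r,\ X_{-j}\in B_\eps\text{ for some }1\le j\le L\log(1/\eps)\big)\le\eps^{0.1}r .
\]
\item[(iii)] There is a finite nonzero measure $\nu$ on $\Omega$, depending only on $T$, such that for fixed $m$ and $u\in T^{-m}c$
\[
\PP(X_0\in A,\ X_{-m}\in O(u))=\nu[u]\,|A|+o(r)
\]
as $r\to0$, uniformly in $\eps\le r^2$ and in Borel sets $A\subset B(c,r)$.
\end{itemize}
\end{proposition}
\begin{proof}
{\em Step 1: the case $\eps=0$.} Convergence and (i) follow from (F3) and (F2). For (iii), choose $n=O(\log(1/r))$ with $\|\cL^{n-m}w-h\|_{L^1}\le r^3$. The ball $B(c,\sqrt r)$ contains none of $c_1,\dots,c_n$. So the inverse branches of $T^n$ have distortion $1+O(\sqrt r)$ on $B(c,r)$, and by (F2) their images have total length at most $Cr$. The part of $\cL^nw$ due to branches through $u$ therefore oscillates by $O(\sqrt r)$ on $B(c,r)$. The probability in (iii) is thus $\kappa_u(r)|A|+O(r^{3/2})$ for some number $\kappa_u(r)$.

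It follows that $\kappa_u(r)-\kappa_u(r')=O(\sqrt r)$ for $r/2\le r'\le r$, so $\kappa_u(r)$ has a limit $\nu[u]$. By invariance of $\mu$ these limits are consistent in $m$, and they define $\nu$. Its mass is $\lim_{r\to0}\mu(B(c,r))/2r$, which is positive by (F3).

{\em Step 2: short returns.} Let $\eps>0$ and $n=O(\log(1/\eps))$. Apply \eqref{eq:cv} with $\eta'=0$ at the first entrance time to $B(c,r)$, and use (F2). If the chain starts with a bounded density $f$, we get
\begin{equation}\label{eq:hit}
\PP(d(X_j)<r\text{ for some }0\le j\le n)\le C(n+1)r\|f\|_\infty,\qquad r\ge\eps^{0.49}.
\end{equation}
If it starts at $x\in B_\eps$, then $X_1$ lies within $t=C\eps^{0.98}$ of $c_1$ and has density at most $C/\eps$. By Lemma \ref{lem:bind}, applied for fixed $\eta_1,\eta_2,\dots$, the chain stays at distance more than $\eps^{1/4}$ from $c$ up to time $q(t)+1$. At that time its density is at most $C\eps^{-0.03}$. Hence \eqref{eq:hit} gives
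\begin{equation}\label{eq:ret}
\PP_x(d(X_j)\le\eps^{1/4}\text{ for some }1\le j\le n)\le\eps^{1/5},\qquad x\in B_\eps .
\end{equation}

{\em Step 3: mixing.} Let $N_0$ be an even integer close to a large multiple of $\log(1/\eps)$. We claim that for all $x\in I$ and $N_0\le n\le2N_0$
\begin{equation}\label{eq:mix}
\PP_x(X_1,\dots,X_{n-1}\notin B_\eps,\ X_n\in A)\le\mu(A)+\eps^{0.01}.
\end{equation}
Indeed, after any noisy step the density has variation at most $C/\eps$. Apply \eqref{eq:cv} to the density $f$ of $X_1$, with $\eta'$ obtained by switching the noise off from time $N_0/2$ on. The supremum defining $f^*$ is over a distance at most $\eps^2$, so $\|f^*-f\|_{L^1}\le C\eps$. By (F3), the switched-off chain is within $\eps$ of $\mu$ at time $n$. This proves \eqref{eq:mix}.

A visit to $B_\eps$ during $(N_0,2N_0]$ has probability at most $\eps^{1/5}+N_0(\mu(B_\eps)+\eps^{0.01})\le\eps^{0.005}$. Here we used \eqref{eq:ret} if the first visit at a positive time occurs by time $N_0$, and \eqref{eq:mix} with $A=B_\eps$ otherwise. Applying \eqref{eq:mix} again from time $N_0$, we find $\PP_x(X_{2N_0}\in A)\le\mu(A)+2\eps^{0.005}$ for all $x$ and $A$. So $2N_0$ steps contract total variation by a factor $4\eps^{0.005}$. There is therefore a unique stationary measure, and every initial law comes within $\eps$ of it in $O(\log(1/\eps))$ steps.

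{\em Step 4: conclusion.} Up to an error $\eps$, we may now replace the stationary chain by the chain started from $w$ at time $-N$, where $N$ is a large multiple of $\log(1/\eps)$. By \eqref{eq:hit}, it visits $B_\eps$ before time $0$ with probability at most $CN\eps^{0.49}$. This proves (ii) for $r\ge\eps^{1/4}$. For smaller $r$, \eqref{eq:ret} improves the bound to $CN\eps^{0.69}$, which again proves (ii). By \eqref{eq:cv} and (F2), the paths with no such visit and with $d(X_0)\le r$ have probability at most $Cr$. This gives (i).

For (iii) we need the analogue of (ii) for true orbits started from $w$. If $r\ge\eps^{1/4}$, the bound $CN\eps^{0.49}=o(r)$ from (F2) suffices. Otherwise note that $B(c,2\eps^{0.1})$ contains none of $c_1,\dots,c_N$, and consider a component of $T^{-N}B(c,\eps^{0.1})$. By Koebe's lemma for $T^{N-j}$ and $T^{N-j-1}$, the function $d\circ T^j$ varies on it by a bounded factor. By (F2), the components containing a point which visits $B_\eps$ before time $N$ thus have total length at most $CN\eps^{0.49}$. Only a fraction $Cr\eps^{-0.1}$ of each is mapped into $B(c,r)$, so their contribution is $o(r)$.

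For the remaining paths use \eqref{eq:cv} in both directions, between $\eta$ and $0$. The correspondence preserves $X_0$ and $u$, and $w$ is Lipschitz. The noisy and noiseless probabilities therefore differ by at most $C\eps^{0.015}|T^{-N}B(c,r)|+o(r)=o(r)$. We conclude by (F3) and Step 1.
\end{proof}

\section{The two noises together: the optimal error}\label{sec:main}
We put
\[
\rho=\delta+\frac\eps\delta,\qquad p=\frac\delta\rho=\frac{\delta^2}{\delta^2+\eps}.
\]
Thus $\delta^2\rho=\delta^3+\eps\delta$, $\ \eps=(1-p)\delta\rho$ and $\rho\ge2\sqrt\eps$.

\subsection{Definition of the local problem}
For $\omega\in\Omega$ let
\[
\Delta_j=(T^j)'(\omega_j),\qquad\Lambda(\omega)=\sum_{j\ge0}\Delta_j^{-2},\qquad W=\sum_{j\ge0}\frac{\sigma(c_j)\eta_j}{D_j}.
\]
Lemma \ref{lem:exp} gives $|\Delta_j|\ge\lambda^j/C$, so $1\le\Lambda\le C$. We write $\Lambda_m$ and $W_m$ for the sums over $j\le m$. For parameters $\omega\in\Omega$, $\zeta\in\R$ and $p\in[0,1]$, consider the problem of estimating $U=s(c)\xi_0$ from
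\begin{equation}\label{eq:local}
R_j=s(\omega_j)\xi_{-j}-\frac U{\Delta_j}\quad(j\ge1),\qquad V=a(2\zeta U-pU^2)+(1-p)W .
\end{equation}
Here $U$ stands for the observational error at a close approach to $c$, and $\zeta$ for the observed position. The sequence $R$ is what the past says about $U$, and $V$ is what the future says. Define
\begin{equation}\label{eq:F}
F(p)=\int_\Omega\Lambda(\omega)\int_\R\mmse(U\mid R,V)\,d\zeta\,d\nu(\omega),
\end{equation}
and let $F_K(p)$ be the same integral over $|\zeta|\le K$. Let $e_m(\omega,\zeta,p)=\mmse(U\mid R_1,\dots,R_m,V_m)$, where $V_m$ is $V$ with $W_m$ in place of $W$.

\begin{lemma}\label{lem:F}
The function $e_m$ is continuous in $(\zeta,p)$ for $p<1$, and in $\zeta$ for $p=1$. It converges to $\mmse(U\mid R,V)$ as $m\to\infty$. Moreover $F(p)>0$ for all $p\in[0,1]$.
\end{lemma}
\begin{proof}
Because of the term $\sigma(c)\eta_0$, the variables $W_m$ and $W$ have densities of uniformly bounded variation, and $W_m\to W$ in total variation. This gives continuity for $p<1$ and, with the martingale convergence theorem, the limit in $m$.

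Since $\sum|\Delta_j|^{-1}\le C$, the law of $R$ given $U=u$ is Lipschitz in $u$ in total variation. For $p<1$ the same holds for $(R,V)$. Laws with nearby $u$ are then not mutually singular, so $U$ is not a function of $(R,V)$, and $F(p)>0$.

For $p=1$, the variable $V$ determines $U$ up to the reflection $u\mapsto\bar u=2\zeta-u$. If $f(u,r)$ is the joint density of $U$ and $(R_1,\dots,R_m)$, then
\begin{equation}\label{eq:two}
e_m(\omega,\zeta,1)=\frac12\iint(u-\bar u)^2\frac{f(u,r)f(\bar u,r)}{f(u,r)+f(\bar u,r)}\,du\,dr .
\end{equation}
This is continuous in $\zeta$, because translations are continuous in $L^1$. With $\psi$ the density of $U$, it is at least
\[
\frac14\int(u-\bar u)^2\min\{\psi(u),\psi(\bar u)\}(1-C|u-\bar u|)_+\,du .
\]
This bound does not depend on $m$, and its integral in $\zeta$ is positive.
\end{proof}

\subsection{Main result}
\begin{theorem}\label{thm:main}
Let {\bf Assumptions S, CE, N} hold. The function $F$ in \eqref{eq:F} is finite, positive and continuous on $[0,1]$. As $\delta+\eps/\delta\to0$, with $\delta>0$ and $\eps\ge0$,
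\[
\cR^\pm=(\delta^3+\eps\delta)\Big(F\Big(\frac{\delta^2}{\delta^2+\eps}\Big)+o(1)\Big).
\]
In particular, as $\delta\to0$, we have $\cR^\pm\sim F(1)\,\delta^3$ if $\eps\ll\delta^2$, and $\cR^\pm\sim F(0)\,\eps\delta$ if $\delta^2\ll\eps\ll\delta$.
\end{theorem}

The proof occupies the next four subsections. We fix a large $K$ and an integer $m$, and work along a sequence of amplitudes with $\rho\to0$ and $p\to p_0\in[0,1]$. The length of the record always tends to infinity first. Terms $o(\cdot)$ may depend on $K$ and $m$, but the constants $C$ do not.

\subsection{Localization of the error}
\begin{lemma}\label{lem:loc}
Fix $C_0$, and let $K$ be large and $\eps$ small. Let $x,x'$ be $\eps$-orbits with $|x_j-x'_j|\le C_0\delta$ for $k\le j\le\tau$, and $d(x_j)\ge K\rho/2$ for $k\le j<\tau$. Then
\begin{equation}\label{eq:loc}
|x_k-x_k'|\le C\delta\lambda^{-(\tau-k)}\Big(1+\frac{d(x_\tau)}{K\rho}\Big)+C\eps\sum_{j=k}^{\tau-1}\frac{\lambda^{-(j-k)}}{d(x_j)} .
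\end{equation}
\end{lemma}
\begin{proof}
Since $\delta\le\rho$, we have $|x_{j+1}-x'_{j+1}|\ge(1-C/K)|T'(x_j)||x_j-x_j'|-C\eps$. Iterate backwards from $\tau$ and apply Lemma \ref{lem:exp}. For large $K$, the factors $1-C/K$ are absorbed by a fixed decrease of $\lambda$. Finally bound $1/\min_{k\le i\le j}d(x_i)$ by $\sum_{i=k}^j1/d(x_i)$ and sum over $j$.
\end{proof}

Take $x=X$. By the Cauchy--Schwarz inequality and Proposition \ref{prop:visits}(i), for large $k$ the last term of \eqref{eq:loc} has second moment at most
\begin{equation}\label{eq:tail}
C\eps^2\sup_{j\ge k}\EE\big(d(X_j)^{-2};\,d(X_j)\ge K\rho/2\big)\le\frac{C\eps^2}{K\rho}\le\frac{C\delta^2\rho}K .
\end{equation}
Call $k$ a {\em passage} if the observable event $P_k=\{|\varphi(Z_k)|\le K\rho\}$ occurs. At a passage $d(X_k)\le2K\rho$, and at other times $d(X_k)\ge K\rho/2$. Since $c$ is not periodic, passages are more than $m$ steps apart when $\rho$ is small. Put
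\[
Q_k=\frac1{\delta^2\rho}\sum_{j=0}^m\EE\big((X_{k-j}-\hat X_{k-j})^2;\,P_k\big).
\]
The posterior law is carried by $\eps$-orbits within $C\delta$ of $X$. So \eqref{eq:loc} bounds $|X_k-\hat X_k|$, with $\tau$ the first passage at or after $k$, or $\tau=n-1$ if there is none. In the latter case the squares of the first term have a sum over $k$ bounded independently of $n$. For passages with $\tau>k+m$, the first term has second moment at most $C\delta^2K\rho\lambda^{-m}$. Together with \eqref{eq:tail}, this shows that for large $n$
\begin{equation}\label{eq:split}
0\le\frac{\cR_n}{\delta^2\rho}-\frac1n\sum_{k=m}^{n-1}Q_k\le C\Big(\frac1K+K\lambda^{-m}\Big).
\end{equation}

It remains to evaluate $Q_k$ when $k$ and $n-k$ are large. We move the origin of time to $k$, and write $Q$ and $P$ for $Q_k$ and $P_k$. On $P$, the points $X_{-j}$ and $Z_{-j}$, $j\le m$, are within $o(1)$ of a unique finite backward orbit $(\omega_j)$ of $c$. Let $T_\omega^{-j}$ be the local inverse of $T^j$ sending $c$ to $\omega_j$, and set
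\[
\zeta=\frac{\varphi(Z_0)}\rho,\qquad\tilde U=\frac{\varphi(Z_0)-\varphi(X_0)}\delta,\qquad\tilde R_j=\frac{Z_{-j}-T_\omega^{-j}Z_0}\delta .
\]
We build the variables \eqref{eq:local} from the noises of the chain itself. As $\eps=o(\delta)$, we have uniformly on $P$, for $j\le m$,
\begin{equation}\label{eq:approx}
\tilde U=U+o(1),\qquad X_{-j}=T_\omega^{-j}Z_0-\frac{\delta\tilde U}{\Delta_j}+o(\delta),\qquad\tilde R_j=R_j+o(1).
\end{equation}
From $T=c_1-a\varphi^2$ we get the exact identity
\begin{equation}\label{eq:fold}
T(X_0)-T(Z_0)=\delta\rho\,a(2\zeta\tilde U-p\tilde U^2).
\end{equation}
The noises $\xi_{-m},\dots,\xi_0$ and $\eta_0,\eta_1,\dots$ are independent of $X_{-m},\dots,X_0$, and $\zeta=(X_0-c)/\rho+pU+o(1)$. Proposition \ref{prop:visits}(iii) and translation invariance of Lebesgue measure therefore give:
\begin{itemize}
\item[($*$)] under $\rho^{-1}\PP(\,\cdot\cap P)$, the law of $(\omega_m,\zeta)$ and of these noises converges weakly to the product of the marginal of $\nu$, Lebesgue measure on $[-K,K]$, and the original law of the noises.
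\end{itemize}

\subsection{The upper bound}
We show that $V$ can be read from one future observation. Let $t=\rho^{1.9}$ and $q=q(t)$. By Lemma \ref{lem:bind}, for $j\le q$ the map $T^j$ is a diffeomorphism on $B(c_1,t)$, with derivative $D_j(1+o(1))$. Denote its inverse by $T_c^{-j}$. The same lemma, with a radius of order $K^2\rho^2$, shows that on $P$ the points $X_{j+1}$ and $T(X_j)$ are within $o(t|D_j|)$ of $c_{j+1}$. They lie in the domain of $T_c^{-j}$, and so does $Z_{q+1}$ for $j=q$. Telescoping,
\[
T_c^{-q}X_{q+1}-T(X_0)=\sum_{j=0}^q\big(T_c^{-j}X_{j+1}-T_c^{-j}T(X_j)\big)=\eps(W+o(1)).
\]
Replacing $X_{q+1}$ by $Z_{q+1}$ costs $C\delta/|D_q|=o(\delta\rho)$. By \eqref{eq:fold},
\[
\tilde V:=\frac{T_c^{-q}Z_{q+1}-T(Z_0)}{\delta\rho}=V+o(1).
\]
For a bounded continuous function $G$, estimate $X_{-j}$ on $P$ by
\[
T_\omega^{-j}Z_0-\frac\delta{\Delta_j}\,G(\omega_m,\zeta,\tilde R_1,\dots,\tilde R_m,\tilde V).
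\]
Since $P$ is observable, $\hat X_{-j}$ does at least as well on $P$. Pass to the limit by \eqref{eq:approx} and ($*$), then optimize over $G$, using the density of continuous functions in $L^2$. With $p_0$ in the definition of $V$, we obtain
\begin{equation}\label{eq:upper}
Q\le\int_\Omega\Lambda_m\int_{-K}^K\mmse(U\mid R_1,\dots,R_m,V)\,d\zeta\,d\nu+o(1).
\end{equation}

\subsection{The lower bound}
We give the observer additional information and show that it does not help. In this subsection $\lambda$ is the constant of Lemma \ref{lem:exp}. If $\eps>0$, let $N$ be the least integer with $\lambda^{-N/2}\le\eps^2$. If $\eps=0$, let $-N$ be the initial time. Let $H$ consist of
\begin{itemize}
\item all states and observations before time $-N$;
\item the noises $\eta_{-N},\dots,\eta_{-1}$;
\item for $1\le j\le N$, the side of the turning point of $T_{\eta_{-j}}$ on which $X_{-j}$ lies.
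\end{itemize}
Let $Y=(Z_{-N},\dots,Z_{-m-1})$, and let $\mathcal H$ be the $\sigma$-algebra generated by $(H,Y,Z_0)$.

\begin{lemma}\label{lem:past}
The total variation distance between the law of $\tilde U$ given $\mathcal H$ and the law of $U$ has expectation on $P$ at most $\rho\,(o(1)+CK\lambda^{-m/2})$.
\end{lemma}
\begin{proof}
Given $H$, the value $X_0=x$ determines the states $X_{-j}=x_{-j}$, $j\le N$. Let $f$ be the density of $X_{-N}$ given the earlier history. It is a transition density if $\eps>0$, and $w$ if $\eps=0$. Let $dH$ be the law of the first two items of $H$ times counting measure on the third. The density of $(H,Y,X_0)$ is
\[
\pi(H,y,x)=f(x_{-N})\Big|\frac{dx_{-N}}{dx}\Big|\prod_{j=m+1}^Ng(y_{-j},x_{-j}),
\]
and is zero where the backward orbit is undefined. We claim that, uniformly for $|t|\le C\delta$,
\begin{equation}\label{eq:flat}
\int_{d(x)\le3K\rho}\big(\pi(H,y,x)-\pi(H,y,x+t)\big)_+\,dx\,dy\,dH\le\rho\,(o(1)+CK\lambda^{-m/2}).
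\end{equation}
Fix $M\ge3K$, and call $(H,x)$ good if
\[
d(x_{-j})\ge\max\{M\rho\lambda^{-j/4},\eps^{0.49}\},\qquad1\le j\le N .
\]
The pairs with $d(x)\le3K\rho$ which are not good have probability $o(\rho)$. Indeed, visits to $B_\eps$ are covered by Proposition \ref{prop:visits}(ii). For any fixed $j_0$, no failure occurs at $j\le j_0$ once $\rho$ is small. The other failures have probability at most $CM\rho\lambda^{-j_0/4}$, by Proposition \ref{prop:visits}(i), or by (F2) if $\eps=0$.

For a good pair, Lemma \ref{lem:exp} gives $\prod_{i=1}^j|T'(x_{-i})|\ge\lambda^{3j/4}/C$. By induction on $j$, the point $x+t$ can be pulled back along the same branches to points $x'_{-j}$ with
\[
|x'_{-j}-x_{-j}|\le C\delta\lambda^{-3j/4}\le CM^{-1}\lambda^{-j/2}d(x_{-j}).
\]
The induction closes because the relative errors on the right are summable. They also show that the Jacobians in $\pi$ at $x$ and $x+t$ have ratio $1+O(1/M)$. By \eqref{eq:lik}, the two products of likelihoods differ by at most $C\lambda^{-m/2}$ in $L^1(dy)$. These two changes contribute at most $CK\rho(M^{-1}+\lambda^{-m/2})$ to \eqref{eq:flat}.

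The change of $f$ contributes at most $C\lambda^{-N/2}\|f\|_{BV}$, as one sees by integrating in the variable $x_{-N}$. This is $O(\eps)=o(\rho)$ if $\eps>0$, and tends to zero as $N\to\infty$ if $\eps=0$. Since $M$ is arbitrary, \eqref{eq:flat} follows.

Near $P$ we may replace $s(X_0)$ by $s(c)$ in the definition of $Z_0$, at a cost $o(\rho)$ in total variation. Then $(H,Y,Z_0,(Z_0-X_0)/\delta)$ has density $\pi(H,y,z-\delta u)\psi(u)$, where $\psi$ is the density of $U$. By \eqref{eq:flat}, used for $t=\pm\delta u$, this density is within $\rho(o(1)+CK\lambda^{-m/2})$ of the product $\pi(H,y,z)\psi(u)$ in $L^1$ on $P$. Finally, given $Z_0$, the change of variable from $(Z_0-X_0)/\delta$ to $\tilde U$ tends to the identity in $C^1$.
\end{proof}

We now add the remaining data. Given $\mathcal H$ and $\tilde U$, the states $X_{-m},\dots,X_0$ are known. By \eqref{eq:approx}, the conditional law of $(\tilde R_1,\dots,\tilde R_m)$ is within $o(1)$ in total variation of that of $(R_1,\dots,R_m)$ given $U=\tilde U$. These variables carry the same information as $Z_{-1},\dots,Z_{-m}$, and they are conditionally independent of the future. For the future we distinguish two cases.

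{\em Case $p_0<1$.} Reveal $X_{m+1}$. By the Markov property, the observations after time $m$ become irrelevant. For $1\le j\le m$ we have $X_j-T^jZ_0=o(\delta)$. So by \eqref{eq:lik}, at a cost $o(1)$, the observations $Z_1,\dots,Z_m$ can be replaced by variables generated from $Z_0$ alone. By \eqref{eq:fold}, knowing $X_{m+1}$ amounts to knowing
\[
a(2\zeta\tilde U-p\tilde U^2)+(1-p)\tilde W,\qquad\tilde W=\eps^{-1}\big(T_c^{-m}X_{m+1}-T(X_0)\big).
\]
As a function of $\eta_0,\dots,\eta_m$, the variable $\tilde W$ converges uniformly to $W_m$, and its derivative in $\eta_0$ converges uniformly to $\sigma(c)>0$. Its conditional law therefore converges to that of $W_m$ in total variation. Up to the error in Lemma \ref{lem:past}, the observer faces the problem whose optimal error is $e_m(\omega,\zeta,p)$.

{\em Case $p_0=1$.} Reveal $T(X_0)$ and $X_1$, which makes all observations after time $0$ irrelevant. The conditional law of $X_1-T(X_0)$ is within $o(1)$ of that of $\eps\sigma(c)\eta_0$, which does not depend on $\tilde U$. Given $Z_0$, knowing $T(X_0)$ amounts to knowing $|\zeta/p-\tilde U|$. Up to the same error, the optimal error is now $e_m(\omega,\zeta/p,1)$.

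By \eqref{eq:approx}, any estimator of $X_{-j}$ yields an estimator of $\tilde U$ whose error is $|\Delta_j|/\delta$ times as large, up to $o(1)$. Revealing information can only decrease the optimal error. Hence ($*$) and the continuity in Lemma \ref{lem:F} give, in both cases,
\begin{equation}\label{eq:lower}
Q\ge\int_\Omega\Lambda_m\int_{-K}^Ke_m(\omega,\zeta,p_0)\,d\zeta\,d\nu-CK\lambda^{-m/2}-o(1).
\end{equation}

\subsection{End of the proof}
As $m\to\infty$, the integrals in \eqref{eq:upper} and \eqref{eq:lower} both tend to $F_K(p_0)$, by martingale convergence, Lemma \ref{lem:F} and dominated convergence. By \eqref{eq:split}, every limit point of $\cR^\pm/(\delta^2\rho)$ along our sequence lies in $[F_K(p_0),F_K(p_0)+C/K]$. This holds for every large $K$. So $F(p_0)=\lim_KF_K(p_0)$ is finite, and it is the only limit point.

We have shown that $\cR^\pm/(\delta^2\rho)\to F(p_0)$ whenever $\rho\to0$ and $p\to p_0$. Every $p_0\in[0,1]$ arises in this way, so a diagonal argument shows that $F$ is continuous. Compactness of $[0,1]$ makes the asymptotics uniform, and positivity was proved in Lemma \ref{lem:F}. This proves Theorem \ref{thm:main}.\qed

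\begin{corollary}\label{cor:order}
Under {\bf Assumptions S, CE, N}, for all sufficiently small $\delta>0$ and $\eps\ge0$,
\[
C^{-1}\min\{\delta^2,\delta^3+\eps\delta\}\le\cR^-\le\cR^+\le C\min\{\delta^2,\delta^3+\eps\delta\}.
\]
\end{corollary}
\begin{proof}
The theorem covers small $\rho$, so we may assume $\eps\ge\delta/C$. The estimator $Z_k$ gives $\cR^+\le C\delta^2$. For the lower bound reveal $X_{k-1}$ and $X_{k+1}$, which makes all observations except $Z_k$ irrelevant. Given $X_{k-1}$, the joint density of $(X_k,Z_k,X_{k+1})$ changes by at most $C|t|/\delta$ in $L^1$ when its first variable is translated by $t$. For $t$ a small multiple of $\delta$, the two densities have a common part of mass $1/2$. Pairing $x$ with $x+t$ gives an error at least $t^2/8$.
\end{proof}

\section{Application: local averaging}\label{sec:blind}
The estimator $\hat X_k$ depends on the whole model. The following variant of the Schreiber--Lalley method \cite{Sch,La} needs only $\delta$. Let $m=\lfloor\sqrt{\log n}\rfloor$. To each time $1\le k<n-m$ attach the word
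\[
\big(\lfloor Z_{k-1}/\delta\rfloor,\lfloor Z_{k+1}/\delta\rfloor,\dots,\lfloor Z_{k+m}/\delta\rfloor\big),
\]
in which $Z_k$ does not appear. Let $\check X_k$ be the average of $Z_j$ over all times $j$ with the same word as $k$. At the remaining times put $\check X_k=Z_k$.

\begin{proposition}\label{prop:blind}
Let {\bf Assumptions S, CE, N} hold, with $\delta$ small and $0\le\eps\le\delta$. Then
\[
\limsup_{n\to\infty}\frac1n\sum_{k<n}\EE(\check X_k-X_k)^2\le C(\delta^3+\eps\delta)\le C'\cR^- .
\]
\end{proposition}
\begin{proof}
If $j$ and $k$ have the same word, then $|X_{j+i}-X_{k+i}|\le C\delta$ for $i=-1,1,\dots,m$. The same holds for $i=0$, because $\eps\le\delta$. Apply Lemma \ref{lem:loc} with a fixed $K$. Take for $\tau$ the first time in $[k,k+m]$ with $d(X_\tau)\le K\rho$, or $k+m$ if there is none. We get a bound on $|X_j-X_k|$ which does not depend on $j$. By Proposition \ref{prop:visits}(i) and \eqref{eq:tail}, its second moment is at most $C\delta^2\rho+C\lambda^{-m}$ for large $k$.

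It remains to average the noise. For a word $v$ occurring $n_v$ times, let $S_v$ be the sum of $Z_j-X_j$ over its occurrences. Given $X$, the variables $(Z_j-X_j)1\{j\text{ has word }v\}$ are centred, since the word of $j$ does not involve $\xi_j$. They are independent at distances greater than $m+1$. So $\EE|S_v|\le C\sqrt{mn}$. Since $|S_v|\le Cn_v$, the noise contributes at most
\[
\frac1n\,\EE\sum_v\frac{S_v^2}{n_v}\le\Big(\frac C\delta\Big)^{m+1}\sqrt{\frac mn}\to0 .
\]
The last inequality of the statement is Corollary \ref{cor:order}.
\end{proof}

\appendix
\section{An application to the quadratic family}
The maps $T(x)=a(1-x^2)-1$, $1/2<a\le2$, are affinely conjugate to the logistic maps and satisfy Assumption S. So Theorem \ref{thm:dich} applies at every such parameter. A noise satisfying Assumption N, of any amplitude, can be removed when there is a periodic attractor and at the Feigenbaum parameter. It can also be removed for the maps of Hofbauer and Keller \cite{HK} whose typical orbits equidistribute with respect to a singular measure of positive entropy. It cannot be removed at any Collet--Eckmann parameter, however small it is.

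Avila and Moreira \cite{AM} proved that almost every parameter without a periodic attractor is Collet--Eckmann with polynomial recurrence. Hence Assumption CE, and with it Theorem \ref{thm:main}, holds for almost every $a$ for which $T$ is topologically mixing on a core $[c_2,c_1]$ containing $c$ in its interior. These parameters have positive measure \cite{BC,Yo}.

The constant of the floor is particularly simple when $\xi_0$ is uniform on $[-1,1]$. The two densities in \eqref{eq:two} are then equal wherever both are positive. Substituting $v=\zeta-u$, we find for $\eps=0$ and any map satisfying Assumptions S and CE
\[
\lim_{\delta\to0}\frac{\cR^\pm}{\delta^3}=\int_\Omega\Lambda(\omega)\int_\R v^2\prod_{j\ge0}\Big(1-\frac{|v|}{s(\omega_j)\,|(T^j)'(\omega_j)|}\Big)_+dv\,d\nu(\omega).
\]

\begin{remark}
The two modulations enter \eqref{eq:F} in different ways: $s$ matters only along the backward orbits of the critical point, and $\sigma$ only along its forward orbit. In the leverage model of \cite{LLMSV,LMTV} the dynamical noise vanishes as rebalancing becomes more frequent, which leads to the regime $\eps\ll\delta$ studied here. We have not verified Assumptions S and CE for the particular map of that model.
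\end{remark}

\end{document}
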